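\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\makeatletter
\renewcommand{\subsection}{\@startsection{subsection}{2}{0mm}{\baselineskip}{-0.25cm}{\normalfont\normalsize\bfseries}}
\makeatother

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbf P}
\newcommand{\Q}{\mathbf Q}
\newcommand{\cO}{\mathcal O}
\newcommand{\cH}{\mathcal H}
\newcommand{\ud}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\numax}{\nu^{\max}}
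\newcommand{\wh}{\widehat}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Converting Tick Data into Diffusion Data\\ for Optimal Liquidation under Partial Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare two models for optimal liquidation with partial information and price impact. In the first, the price has finitely many jump sizes of order $\theta$. Jumps arrive at constant baseline rates of order $\theta^{-2}$, which a hidden process and the selling rate perturb by a relative amount of order $\theta$. In the second, the flow of each type of tick is replaced by an observed Brownian motion with drift. We construct a randomized, non-anticipating procedure that converts the observations of either model into those of the other. It carries over any piecewise constant strategy and changes the law of its revenue by $O(\theta^{2/3})$ in Wasserstein distance. Hence the optimal values differ by $O(\theta^{2/3})$. The hidden process must be bounded and unaffected by trading, and the perturbation must depend regularly on the selling rate (Lipschitz dependence suffices). No Markov property or time regularity is needed, and the constants do not depend on the law of the hidden process, in particular not on the number of regimes. The converted data stay within $O(\theta^{2/3})$ of the original data in $L^2$, and we prove that this tracking rate is optimal among non-anticipating conversions. For the difference of values our lower bound is of order $\theta$.
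\end{abstract}

\section{Introduction}

A trader who unwinds a large position has to infer the state of the market from prices that react to her own orders. Most models of this problem follow Almgren and Chriss \cite{AC} in describing the price by a diffusion. The data she receives, however, are ticks. Colaneri, Eksi, Frey and Sz\"olgyenyi \cite{CEFS} point out that these two facts are hard to reconcile under partial information. A diffusion may describe the price well over a few minutes, but a filter is driven by the finest available increments, and those are far from Gaussian. They therefore formulate the liquidation problem for a point process whose intensities depend on a hidden Markov chain and on the selling rate. They also observe that this problem has the same solution as its diffusion counterpart when nothing is hidden, and that the argument breaks down once a filter is involved.

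This leaves two questions open. Does the choice between ticks and diffusions change what the trader can earn? And can a strategy designed for a diffusion be run on tick data? Weak convergence of prices answers neither, since it does not preserve information. Error bounds for Bellman equations are also of limited use. The filter is a degenerate controlled process, its dimension grows with the number of regimes, and for a general hidden process it is infinite-dimensional.

We answer both questions in the diffusive regime. There are finitely many tick sizes of order $\theta$, with constant baseline intensities of order $\theta^{-2}$. The hidden process and the selling rate change these intensities by a relative amount of order $\theta$, so that the drift, the volatility and the speed of learning are all of order one. The hidden process is bounded and is not affected by trading, and the intensities depend regularly on the selling rate (Assumption~\ref{ass}). Otherwise the hidden process is arbitrary. It may govern the price impact as well as the trend, in which case the trader controls what she learns.

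Our main result, Theorem~\ref{thm:main}, constructs a randomized procedure that reads the ticks as they arrive and writes a continuous path. Any piecewise constant strategy for the diffusion model can be run on this path. The path stays within $C\theta^{2/3}$ of the data in $L^2$. Its joint law with the hidden process agrees with that of the diffusion model up to $C\theta^{2/3}$ on every product event. The same construction works in the opposite direction, and $C$ does not depend on the strategy or on the law of the hidden process. It follows that the optimal values differ by at most $C\theta^{2/3}$ for every $1$-Lipschitz utility of the revenue, and that nearly optimal diffusion strategies become nearly optimal tick strategies.

Three further results delimit the theorem. First, no non-anticipating conversion tracks the data with an error of smaller order than $\theta^{2/3}$. Second, product events cannot be replaced by arbitrary events: in total variation there is no uniform approximation at all. Third, the diffusion trader must see the flow of each type of tick. If she sees only the price, her value can stay bounded away from that of the tick model. The last example also shows that the two optimal values can differ by order $\theta$. We do not determine the best uniform exponent for the values, which therefore lies between $2/3$ and $1$.

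The construction passes the data through an auxiliary Gaussian vector, which we call the reservoir. It has one coordinate for each of about $\theta^{-4/3}$ simulated scenarios of the hidden process. Each observed increment is added to the reservoir and an output increment is withdrawn, in such a way that the reservoir stays exactly Gaussian given the output. The skewness of the ticks is absorbed by letting the covariance of the reservoir move with the output. The coordinates then act as mean-one random weights on the scenarios, and their effect averages out.

We now turn to related work. Execution with a hidden drift in diffusion models is studied in \cite{CJ,DF}, and with hidden point process intensities in \cite{BL,CEFS}. Diffusion approximations for filtering and control go back at least to \cite{KR}. For sequential experiments on a fixed finite-dimensional parameter they are developed in \cite{Ad,ArC,KW}. The closest quantitative results concern fully observed problems in finite dimension. Abeille, Bouchard and Croissant \cite{ABC} obtain the rate $\theta^\beta$ for uniformly elliptic problems, where $\beta$ is the H\"older exponent of the Hessian of the limiting value function. Without ellipticity, Krylov \cite{Kr} obtains, in our scaling, $\theta^{1/3}$ for Lipschitz data and $\theta^{1/2}$ if third moments vanish; see also \cite{JM}. Particle approximations of controlled filters are analysed in \cite{BEHZ}. Poisson and Gaussian statistical experiments are asymptotically equivalent for sufficiently smooth signals \cite{BCLZ}, and this fails for rough ones \cite{BZ}. Those equivalences use the whole sample at once, as does the coupling of Koml\'os, Major and Tusn\'ady \cite{KMT}. A version of Donsker's theorem with causality up to a small time lag is given in \cite{BBPSZ}. We are not aware of an earlier comparison of the two control problems that is uniform over hidden processes.

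Several ingredients of the proof have known sources. Releasing private Gaussian information through a path that is Brownian in its own filtration is the mechanism of Kyle \cite{Ky}. Keeping a high-dimensional state Gaussian by one-dimensional updates is an idea of Liu, Sah and Sawhney \cite{LSS} in online discrepancy theory. We control the covariance with a barrier potential in the manner of \cite{BSS}, and we sum errors by a forward--backward martingale decomposition in the manner of \cite{KV,LZ}.

The paper is organized as follows. Section~\ref{sec:model} introduces the two markets. Section~\ref{sec:main} states the main theorem and derives its consequences. The conversion is constructed in Section~\ref{sec:constr} and analysed in Section~\ref{sec:error}. Section~\ref{sec:lower} contains the lower bounds and examples. The appendix proves a one-dimensional lemma.

\section{The Model}\label{sec:model}

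\subsection{The liquidation problem.}
We use the revenue of \cite{CEFS}. Fix a horizon $T$, an inventory $w_0>0$, a maximal selling rate $\numax$ and a discount rate $\rho\ge0$. For a rate $\nu$ with values in $[0,\numax]$ put $W_t=w_0-\int_0^t\nu_s\,\ud s$ and $\tau=\inf\{t:W_t\le0\}\wedge T$. The revenue at the price $S$ is
\[
\Pi(\nu,S)=\int_0^\tau e^{-\rho t}\nu_t(1-f(\nu_t))S_t\,\ud t+e^{-\rho\tau}h(W_\tau)S_\tau .
\]
The temporary impact $f:[0,\numax]\to[0,1]$ and the terminal function $h$ are continuous, and $0\le h(w)\le w$. The last term vanishes unless $\tau=T$, so
\begin{equation}\label{eq:Pi}
|\Pi(\nu,S)-\Pi(\nu,S')|\le \numax\int_0^T|S_t-S'_t|\,\ud t+w_0|S_T-S'_T| .
\end{equation}

\subsection{Dynamics of the bid price.}
Fix distinct nonzero numbers $z_1,\dots,z_m$ and weights $\lambda_1,\dots,\lambda_m>0$ with $\sum_k\lambda_kz_k=0$. As in \cite{CEFS}, we construct the model from a reference probability $\Q$. Under $\Q$ the \emph{observation} $M=(M^1,\dots,M^m)$ has independent components, of one of two kinds.
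\begin{itemize}
\item In the \emph{tick market}, $M^k_t=\theta N^k_t-\lambda_kt/\theta$, where $N^k$ is a Poisson process of rate $\lambda_k/\theta^2$.
\item In the \emph{diffusion market}, $M^k$ is a Brownian motion with variance $\lambda_k$ per unit time.
\end{itemize}
In both cases $\langle M^k\rangle_t=\lambda_kt$, and the bid price is the stochastic exponential $S=\mathcal E(\sum_kz_kM^k)$. In the tick market $S$ is constant between jumps and is multiplied by $1+\theta z_k$ when $N^k$ jumps. There, observing $S$ is the same as observing $M$.

The hidden scenario $Y$ is drawn from an arbitrary probability space with law $\pi$, independently of $M$ under $\Q$. Each scenario $y$ determines a path $(y_t)_{t\le T}$, jointly measurable in $(t,y)$.

\begin{assumption}\label{ass}
The paths take values in the unit ball of a separable Hilbert space $\cH$. The signals are $\gamma^k_t=\langle Y_t,G^k(\nu_t)\rangle$, where the maps $G^k:[0,\numax]\to\cH$ are continuous and $\|G^k\|\le\Lambda$.
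\end{assumption}

A strategy $\nu$ is \emph{admissible} if it is predictable for the filtration of $M$ and takes values in $[0,\numax]$. The law of the market under this strategy is $\PP=L_T(Y)\cdot\Q$, where
\begin{equation}\label{eq:L}
L(y)=\mathcal E\Big(\sum_k\int_0^\cdot\langle y_t,G^k(\nu_t)\rangle\,\ud M^k_t\Big).
\end{equation}
We use a version that is jointly measurable in $y$. By Girsanov's theorem, $Y$ has law $\pi$ under $\PP$. In the tick market $N^k$ has intensity $\theta^{-2}\lambda_k(1+\theta\gamma^k_t)$, and in the diffusion market $M^k$ has drift $\lambda_k\gamma^k_t$. In both markets the return has drift $\sum_k\lambda_kz_k\gamma^k_t$. Its dependence on $\nu$ is the permanent price impact.

For a Lipschitz function $u$, let $V^\theta(u)$ and $V^0(u)$ be the suprema of $\E^{\PP}u(\Pi(\nu,S))$ over admissible strategies in the tick market and in the diffusion market. Letting $\nu$ depend also on an independent random seed does not increase these suprema, as one sees by conditioning on the seed.

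\begin{example}
Let $X$ be a Markov chain with any number of states and any generator. Suppose the intensities are $\theta^{-2}\lambda_k(1+\theta\gamma^k(t,X_t,\nu))$, where $\gamma^k$ is measurable, bounded and uniformly Lipschitz in $\nu$. Take $\cH=H^1([0,\numax])^m$, let $Y_t$ be a fixed multiple of $\gamma(t,X_t,\cdot)$, and let $G^k(\nu)$ be the reciprocal multiple of evaluation of the $k$th component at $\nu$. Then $\Lambda$ depends only on $m$, $\numax$, the bound and the Lipschitz constant. This includes the two-state model of \cite{CEFS}, with rates of the form $\theta^{-2}\lambda(1+O(\theta))$ and an impact parameter of order $\theta$.
\end{example}

\begin{example}
Let $\gamma^k_t=A^k_t+B^k_t\nu_t^{\varsigma}$ with $\varsigma>0$. The trend $A$ and the illiquidity $B$ may be any bounded measurable processes, for instance bounded functions of a fractional Brownian motion. Here $\cH=\R^{2m}$.
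\end{example}

\subsection{Conventions.}
The positive constants $C$, $c$ and $\theta_0$ depend only on $T$, $m$, $(\lambda_k,z_k)_k$, $\Lambda$, $w_0$ and $\numax$. We always assume $\theta\le\theta_0$, and we put
\[
\eps=\theta^{2/3}.
\]
Expectations and norms $\|\cdot\|_p$ without a superscript refer to $\Q$. Let $\gamma$ be predictable and bounded by $C$, and let $Z=\mathcal E(\sum_k\int\gamma^k\ud M^k)$. In both markets,
\begin{equation}\label{eq:exp}
\|Z_t\|_8\le C,\qquad
\Big\|\log Z_t-\sum_k\int_0^t\gamma^k_s\,\ud M^k_s+\frac12\sum_k\lambda_k\int_0^t(\gamma^k_s)^2\,\ud s\Big\|_2\le C\theta .
\end{equation}
For ticks, the first bound follows from $(1+\theta\gamma)^8-1-8\theta\gamma\le C\theta^2$. The second follows from
\[
\ud\log Z=\sum_k\theta^{-1}\log(1+\theta\gamma^k)\,\ud M^k+\sum_k\lambda_k\theta^{-2}\big(\log(1+\theta\gamma^k)-\theta\gamma^k\big)\ud t .
\]

\section{Partial Information and Conversion of Observations}\label{sec:main}

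\subsection{The main theorem.}
All time grids below are dyadic partitions of $[0,T]$. A \emph{simple strategy} is a rule $\alpha$ that prescribes a constant rate on each cell of some grid, as a measurable function of the path observed up to the start of that cell.

Call one of the two markets the \emph{input market} and the other the \emph{output market}. From now on $M$ is the observation in the input market.

\begin{definition}\label{def:conv}
A \emph{conversion} consists of a grid of mesh $\delta\le\theta^2$, a random seed $U$ that is independent of $(Y,M)$ under $\Q$, and a process $\wh M$ with the following properties.
\begin{itemize}
\item[(a)] For each grid time $t$, the path $\wh M|_{[0,t]}$ is a measurable function of $U$ and $M|_{[0,t]}$.
\item[(b)] Under $\Q$, the process $\wh M$ has the reference law of the observation in the output market.
\end{itemize}
\end{definition}

Let $\alpha$ be a simple strategy for the output market, and suppose the grid of the conversion refines that of $\alpha$. Then $\nu=\alpha(\wh M)$ can be executed without delay in the input market, which gives $\PP=L_T(Y)\cdot\Q$. Define $\wh S$ and $\wh L$ like $S$ and $L$, with $\wh M$ in place of $M$, and put $\wh\PP=\wh L_T(Y)\cdot\Q$. Thus $\PP$ describes what happens when $\alpha$ is run on converted data. Under $\wh\PP$, the pair $(Y,\wh M)$ has exactly the law that $\alpha$ produces in the output market.

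\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{ass} holds, and take either market as input. For every simple strategy $\alpha$ for the output market there is a conversion, on a grid refining that of $\alpha$, such that
\begin{equation}\label{eq:track}
\sup_{t\le T}\|M_t-\wh M_t\|_2\le C\theta^{2/3},
\end{equation}
and such that for all measurable $r$ with $|r|\le1$ and all measurable $\Xi$ with $\Xi(\wh M)\in L^4(\Q)$,
\begin{equation}\label{eq:cut}
\big|\E^{\PP}\big(r(Y)\,\Xi(\wh M)\big)-\E^{\wh\PP}\big(r(Y)\,\Xi(\wh M)\big)\big|\le C\theta^{2/3}\,\|\Xi(\wh M)\|_4 .
\end{equation}
The constant $C$ does not depend on $\alpha$, $\cH$ or the law of the hidden process.
\end{theorem}

The proof occupies Sections~\ref{sec:constr} and~\ref{sec:error}. It works for every sufficiently fine grid. How fine the grid must be depends on $\theta$, on $\alpha$ and on the law of the hidden process, and we do not quantify this.

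\subsection{Revenues, values and filters.}

\begin{corollary}\label{cor:value}
For the conversion of Theorem~\ref{thm:main} and every $1$-Lipschitz function $u$,
\begin{equation}\label{eq:rev}
\big|\E^{\PP}u(\Pi(\nu,S))-\E^{\wh\PP}u(\Pi(\nu,\wh S))\big|\le C\theta^{2/3}.
\end{equation}
Moreover $|V^\theta(u)-V^0(u)|\le C\theta^{2/3}$. A simple strategy that is within $e$ of optimal in one market is converted into a strategy that is within $e+C\theta^{2/3}$ of optimal in the other.
\end{corollary}

\begin{proof}
We may assume $u(0)=0$. By \eqref{eq:exp} and \eqref{eq:track}, $\|\log S_t-\log\wh S_t\|_2\le C\eps$. Hence
\[
\E^{\PP}|S_t-\wh S_t|\le\E\big(L_T(Y)(S_t+\wh S_t)\,|\log S_t-\log\wh S_t|\big)\le C\eps .
\]
By \eqref{eq:Pi} we may replace $S$ by $\wh S$ in the first term of \eqref{eq:rev}. The variable $u(\Pi(\nu,\wh S))$ is a function of $\wh M$ whose $L^4$ norm is at most $C$. So \eqref{eq:cut} with $r=1$ gives \eqref{eq:rev}.

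The remaining claims follow by using \eqref{eq:rev} in both directions, once we know that simple strategies attain the suprema. An admissible $\nu$ is the limit in $\ud t\otimes\ud\Q$-measure of simple strategies $\nu^l$. The corresponding densities converge in probability, because the $G^k$ are continuous. So do the revenues: $f$ and $h$ are continuous, and the revenue collected between the two depletion times is at most $\sup_tS_t\int_0^T|\nu_t-\nu^l_t|\,\ud t$. The moment bound in \eqref{eq:exp} gives uniform integrability.
\end{proof}

The conversion also allows a diffusion filter to be driven by ticks.

\begin{corollary}
Let $\nu$ be a deterministic simple strategy and let $|r|\le1$. Write $\pi^\theta(M)$ and $\pi^0(M)$ for $\E^{\PP}(r(Y)\mid M)$ in the tick market and in the diffusion market, viewed as path functionals bounded by one. For the conversion of Theorem~\ref{thm:main} with tick input,
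\[
\E^{\PP}\big(\pi^0(\wh M)-\pi^\theta(M)\big)^2\le C\theta^{2/3}.
\]
\end{corollary}

\begin{proof}
Let $e^\theta$ and $e^0$ be the mean square errors of the two filters. The square $(r-\Xi)^2$ is a sum of three products. So \eqref{eq:cut} gives $\E^{\PP}(r(Y)-\pi^0(\wh M))^2\le e^0+C\eps$, and the opposite conversion gives $e^0\le e^\theta+C\eps$. Since $\nu$ is deterministic, the seed is independent of $(Y,M)$ under $\PP$. The quantity to be bounded therefore equals $\E^{\PP}(r(Y)-\pi^0(\wh M))^2-e^\theta$.
\end{proof}

\subsection{Sampling the hidden process.}
The next lemma replaces $\pi$ by finitely many weighted scenarios. It is important that the strategy may depend on the scenarios and on their weights.

\begin{lemma}\label{lem:sample}
Let $(Y^j,\omega_j)_{j\le n}$ be independent and identically distributed functions of the seed $U$. Suppose $Y^j$ has law $\pi$, $\omega_j\in L^2$ and $\E(\omega_j\mid Y^j)=r(Y^j)$. Then for every rate $\nu$ that is predictable for the filtration generated by $U$ and $M$,
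\[
\Big\|\frac1n\sum_{j=1}^n\omega_jL_T(Y^j)-\int r(y)L_T(y)\,\pi(\ud y)\Big\|_2\le\frac{C\|\omega_1\|_2}{\sqrt n}.
\]
\end{lemma}

\begin{proof}
Let $\varpi$ be the signed measure that puts mass $\omega_j/n$ at each $Y^j$, minus $r\cdot\pi$. For a finite, possibly empty, sequence of times $\mathbf s=(s_1,\dots,s_d)$ put
\[
Z_t(\mathbf s)=\int L_t(y)\;y_{s_1}\otimes\dots\otimes y_{s_d}\;\varpi(\ud y)\in\cH^{\otimes d}.
\]
These are martingales, so $g(t)=\sup_{\mathbf s}\E\|Z_t(\mathbf s)\|^2$ is nondecreasing. It is finite because $\|y_s\|\le1$. The variable $Z_0(\mathbf s)$ is a centred average of independent vectors, hence $g(0)\le\E\omega_1^2/n$. By \eqref{eq:L} and the stochastic Fubini theorem,
\[
Z_t(\mathbf s)=Z_0(\mathbf s)+\sum_k\int_0^t\big\langle Z_{u-}(u,\mathbf s),G^k(\nu_u)\big\rangle\,\ud M^k_u ,
\]
where the bracket contracts the first tensor factor. The It\^o isometry gives
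$g(t)\le g(0)+\Lambda^2\sum_k\lambda_k\int_0^tg(u)\,\ud u$. Apply Gronwall's inequality and take $\mathbf s$ empty.
\end{proof}

\section{Conversion I: Construction}\label{sec:constr}

\subsection{A single step.}\label{ss:step}
Let $0<\eta\le1/10$. Let $I$ (the input) and $O$ (the output) be centred random variables, bounded by $\eta$, with the same variance $v>0$. Put
\[
\kappa=\frac{\E I^3-\E O^3}{6v},\qquad\text{so that }|\kappa|\le\eta/3 .
\]
Let $\xi$ and $\xi'$ be standard normal, with $\xi$ independent of $I$ and $\xi'$ independent of $O$. Consider
\begin{equation}\label{eq:XX}
X=\xi+I,\qquad X'=(1+\kappa O)\xi'+O,
\end{equation}
with distribution functions $F_0$ and $F_1$. The factor $1+\kappa O$ makes up for the difference in skewness.

We couple these variables as follows. Given $(\xi,I)$, set $X'=F_1^{-1}(F_0(X))$. Then draw $(\xi',O)$ from its conditional law given $X'$, using fresh randomness. The pair $(\xi',O)$ has the prescribed product law, and it depends on $(\xi,I)$ only through $X$.

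\begin{lemma}\label{lem:step}
There are an absolute constant $C$ and a number $v_0(\eta)>0$ such that the following holds for $v\le v_0(\eta)$. Each of the variables $Z=\eta^{-2}(X'-X)$ and $Z=v\xi'$ can be written as $Z=Z^{\mathrm f}+Z^{\mathrm b}+Z^{\mathrm r}$, where $Z^{\mathrm f}$ and $Z^{\mathrm b}$ are functions of $(\xi,I)$ and
\[
\E(Z^{\mathrm f}\mid\xi)=0,\qquad\E(Z^{\mathrm b}\mid X)=0,\qquad
\|Z^{\mathrm f}\|_2+\|Z^{\mathrm b}\|_2\le C\sqrt v,\qquad\|Z^{\mathrm r}\|_2\le C\eta^2v .
\]
\end{lemma}

The proof is given in Appendix~\ref{app}. It defines the three terms by formulas, so they depend measurably on the laws of $I$ and $O$.

\subsection{The reservoir.}
We fix $\theta$ first and then take the mesh $\delta$ sufficiently small. Let $n=\lceil\eps^{-2}\rceil$. The seed consists of the following independent objects: scenarios $Y^1,\dots,Y^n$ with law $\pi$, a standard normal vector $D_0\in\R^{n+m}$, and a supply of uniform variables. Put $\Sigma_0=\mathrm{Id}$.

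To obtain bounded variables we modify the increments slightly. Take the increment of a component $k$ over a cell, in either market. Clip it to $[-\theta,\theta]$, centre it, and rescale it to have variance $\lambda_k\delta$ under $\Q$. Call the result the \emph{clipped increment}. For small $\delta$ it is bounded by $2\theta$. It differs from the true increment by a centred variable of variance $o(\delta)$ as $\delta\to0$.

The conversion makes one step for each cell and each component $k$. The $m$ steps belonging to a cell are made at the end of that cell. We number all steps consecutively by $i=0,\dots,i_*-1$. Step $i$ reads the clipped input increment $x_i$. It writes the \emph{output piece}, that is, the increments of $\wh M^k$ within the cell; the clipped increment of this piece is denoted by $\wh x_i$. It also updates the reservoir $D_i$ and a matrix $\Sigma_i$. Let $\cO_i$ be the $\sigma$-field generated by $Y^1,\dots,Y^n$ and the output pieces of the steps before $i$.

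On the current cell the rate $\nu=\alpha(\wh M)$ is determined by the output on earlier cells. Define an $\cO_i$-measurable vector $\sigma_i\in\R^{n+m}$ as follows. For $j\le n$, its $j$th coordinate is the average of $\langle Y^j_t,G^k(\nu_t)\rangle$ over the cell. Its coordinate $n+k$ equals $1/\eps$, and the remaining coordinates vanish. Thus $1/\eps\le|\sigma_i|\le C/\eps$.

Step $i$ is \emph{active} if the spectrum of $\Sigma_i$ lies in $[\frac12+\sqrt\eps,\frac32-\sqrt\eps]$. In an inactive step we draw the output piece independently from its reference law and leave $D_i$ and $\Sigma_i$ unchanged. All later steps are then inactive too.

In an active step we drop the index $i$ and set
\[
\ell=(\sigma^\top\Sigma^{-1}\sigma)^{1/2},\qquad a=\sigma/\ell,\qquad \xi=a^\top\Sigma^{-1}D,\qquad I=\ell x,\qquad v=\lambda_k\delta\ell^2 .
\]
Since $\theta=\eps^{3/2}$, we can fix a deterministic $\eta=C\sqrt\eps$ with $2\theta\ell\le\eta$. Then
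\begin{equation}\label{eq:sizes}
\tfrac12\le|a|^2\le\tfrac32,\qquad c\eps\le\eta^2\le C\eps,\qquad c\,\delta\eps^{-2}\le v\le C\delta\eps^{-2}.
\end{equation}
Apply the coupling of Section~\ref{ss:step}, where $O$ has the law of $\ell$ times a clipped increment of the output market. This produces $(\xi',O)$. Draw the output piece from its reference law conditioned on $\wh x=O/\ell$. Finally put
\[
R_+=(\tfrac32\mathrm{Id}-\Sigma)^{-1},\qquad R_-=(\Sigma-\tfrac12\mathrm{Id})^{-1},\qquad b=-\beta\eta^2(R_+-R_-)a,
\]
where $\beta$ is an absolute constant chosen in Lemma~\ref{lem:barrier}, and update
\begin{equation}\label{eq:update}
a'=(1+\kappa O)a+vb,\qquad D_{i+1}=D-a\xi+a'\xi',\qquad\Sigma_{i+1}=\Sigma-aa^\top+a'a'^\top .
\end{equation}
The term $vb$ pushes the spectrum of $\Sigma$ away from $\frac12$ and $\frac32$.

\begin{lemma}\label{lem:gauss}
Each $\Sigma_i$ is $\cO_i$-measurable and has its spectrum in $[\frac12+\frac12\sqrt\eps,\frac32-\frac12\sqrt\eps]$. Given $\cO_i$, the vector $D_i$ has law $N(0,\Sigma_i)$. The process $\wh M$ is a conversion, and it is independent of $(Y^1,\dots,Y^n)$.
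\end{lemma}

\begin{proof}
For small $\delta$, an active step changes $\Sigma$ by at most $C\eps$ in operator norm. This gives the bound on the spectrum.

Now argue by induction, conditionally on $\cO_i$. Inactive steps need no argument. In an active step $\xi$ is standard normal, and $D-a\xi$ has law $N(0,\Sigma-aa^\top)$ and is independent of $\xi$. The input $I$ is independent of both. Hence the output piece has its reference law, $\xi'$ is standard normal, and these two objects and $D-a\xi$ are mutually independent. The vector $a'$ is $\cO_{i+1}$-measurable. By \eqref{eq:update}, $D_{i+1}$ has law $N(0,\Sigma_{i+1})$ given $\cO_{i+1}$.

Each output piece has its reference law given the earlier pieces and the scenarios. This proves (b) of Definition~\ref{def:conv} and the independence. Property (a) holds by construction.
\end{proof}

\section{Conversion II: Error Estimates}\label{sec:error}

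\subsection{The covariance of the reservoir.}
Put $q_i=a^\top(R_+^8+R_-^8)a$ in active steps and $q_i=0$ otherwise. Since $R_\pm\ge\mathrm{Id}$, in an active step we have
\begin{equation}\label{eq:b}
\eta^2|a|+|b|\le C\eps\sqrt{q_i}.
\end{equation}

\begin{lemma}\label{lem:barrier}
For a suitable absolute constant $\beta$ and all sufficiently small $\delta$,
\[
\E\sum_i\delta q_i\le C,\qquad\Q(\text{some step is inactive})\le C\eps^2,\qquad\sum_{j\le n}\E\big((\Sigma_{i_*})_{jj}-1\big)^2\le C .
\]
\end{lemma}

\begin{proof}
Let $\Psi(\Sigma)=\tr(R_+^6+R_-^6-2^7\,\mathrm{Id})$. Each eigenvalue of $\Sigma$ contributes a nonnegative amount to $\Psi$, and $\Psi(\Sigma_0)=0$. In an active step, with $s=2\kappa O+\kappa^2O^2$,
\begin{equation}\label{eq:dSigma}
\Sigma_{i+1}-\Sigma=s\,aa^\top+v(1+\kappa O)(ab^\top+ba^\top)+v^2bb^\top .
\end{equation}
We have $|s|\le\eta^2$. Given $\cO_i$, both $|\E s|$ and $\E s^2$ are at most $\eta^2v$.

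Consider first the term $s\,aa^\top$, and let $R=R_-$. Since $\|R\|\le\eps^{-1/2}$, we have $|s||a|^2\|R\|\le\frac12$. The new resolvent is $R-s'Raa^\top R$, where $s'=s/(1+s\,a^\top Ra)$. Here $|s'|\le2|s|$ and $|s'-s|\le2s^2a^\top Ra$.

Expand the trace of its sixth power. A term with $l\ge1$ factors of rank one equals $(-s')^l\prod_{p\le l}a^\top R^{r_p}a$, where $\sum_pr_p=6+l$. By H\"older's inequality for the spectral measure of $a$, the product is at most $|a|^{2l-2}a^\top R^{6+l}a$. For $l\ge2$ the term is thus bounded by an absolute multiple of $s^2a^\top R^8a$. Therefore
\[
\tr(R-s'Raa^\top R)^6=\tr R^6-6s\,a^\top R^7a+O(s^2a^\top R^8a),
\]
with an absolute constant. The same holds for $R_+$ with $-s$ in place of $s$. Hence, for an absolute constant $C_1$,
\[
\E\big(\Psi(\Sigma+s\,aa^\top)\mid\cO_i\big)\le\Psi(\Sigma)+C_1\eta^2v\,q_i .
\]

The other terms of \eqref{eq:dSigma} add $v\Psi'(\Sigma)[ab^\top+ba^\top]+O(v^{3/2})$ to this conditional expectation, because $\E(|O|\mid\cO_i)\le\sqrt v$. The last error term depends on $\theta$, but it is at most $\eta^2v$ for small $\delta$. Moreover,
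\[
\Psi'(\Sigma)[ab^\top+ba^\top]=-12\beta\eta^2\,a^\top(R_+-R_-)(R_+^7-R_-^7)a\le-6\beta\eta^2q_i+C\beta\eta^2 .
\]
Indeed, corresponding eigenvalues $r_\pm$ of $R_\pm$ satisfy $\min(r_+,r_-)\le2$, and so $(r_+-r_-)(r_+^7-r_-^7)\ge\frac12(r_+^8+r_-^8)-C$. With $6\beta=C_1+1$ we obtain
\[
\E\big(\Psi(\Sigma_{i+1})-\Psi(\Sigma_i)\mid\cO_i\big)\le\eta^2v\,(C-q_i)
\]
in every active step. Summing and using \eqref{eq:sizes} gives
\[
\eps\,\E\Psi(\Sigma_{i_*})+c\,\E\sum_i\delta q_i\le C .
\]
This is the first claim. If some step is inactive, then $\Psi(\Sigma_{i_*})\ge\eps^{-3}-2^7$, and Markov's inequality gives the second.

For the third claim we sum the diagonal entries of \eqref{eq:dSigma}. For $j\le n$ we have $|a_j|\le C\eps$. The terms $2\kappa Oa_j^2$ are martingale differences for $(\cO_i)$, and their sum has second moment at most $C\eps^3$. The terms $\kappa^2O^2a_j^2$ sum to at most $C\eps\sum_i\wh x_i^{\,2}$, which has second moment at most $C\eps^2$. Both bounds remain at most $C$ after summation over $j\le n$. For small $\delta$, the first $n$ diagonal entries of the remaining terms form a vector of length at most $C\eps v|b|\le C\delta\sqrt{q_i}$. Finally $\E(\sum_i\delta\sqrt{q_i})^2\le C$ by the first claim.
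\end{proof}

\subsection{The accumulated error.}
The next lemma says that the difference between input and output is held in the reservoir, up to an error of bounded Euclidean length. The bound does not grow with the dimension.

\begin{lemma}\label{lem:sum}
For every $l\le i_*$,
\[
\sum_{i<l}\sigma_i(x_i-\wh x_i)=D_l-D_0+E_l,\qquad\text{where }\ \E|E_l|^2\le C .
\]
\end{lemma}

\begin{proof}
The inactive steps contribute $\sum\sigma_ix_i-\sum\sigma_i\wh x_i$ to $E_l$. The first sum is a martingale for the full history of the algorithm, and the second is a martingale for $(\cO_i)$. By Lemma~\ref{lem:barrier}, each has second moment at most $C\eps^{-2}\,\Q(\text{some step is inactive})\le C$.

In an active step, \eqref{eq:XX} and \eqref{eq:update} give
\[
D_{i+1}-D_i=\sigma_i(x_i-\wh x_i)+a(X'-X)+b\,v\xi' .
\]
Each of the last two terms has the form $w_iZ_i$. Here $Z_i$ is one of the variables in Lemma~\ref{lem:step}, and $w_i$ is an $\cO_i$-measurable vector with $|w_i|\le C\eps\sqrt{q_i}$ by \eqref{eq:b}. Put $w_i=0$ in inactive steps. We apply Lemma~\ref{lem:step} conditionally on $\cO_i$ and treat the three parts separately.

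The vectors $w_iZ_i^{\mathrm f}$ are martingale differences for the full history, because $x_i$ is independent of that history. So they are orthogonal in $L^2$.

The vectors $w_iZ_i^{\mathrm b}$ are orthogonal as well. To see this, let $\mathcal B_i$ be generated by $\cO_i$, by $D_i-a_i\xi_i$ and $X_i$, by the inputs of the steps after $i$, and by the uniform variables used from step $i$ on. The algorithm uses $(\xi_i,I_i)$ only through $X_i$. Hence $w_i$ and all $w_{i'}Z^{\mathrm b}_{i'}$ with $i'>i$ are $\mathcal B_i$-measurable. Given $\cO_i$, the generators of $\mathcal B_i$ other than $X_i$ are jointly independent of $(\xi_i,I_i)$. Therefore
\[
\E(w_iZ_i^{\mathrm b}\mid\mathcal B_i)=w_i\,\E(Z_i^{\mathrm b}\mid\cO_i,X_i)=0 .
\]

By \eqref{eq:sizes} and Lemma~\ref{lem:barrier}, each of these two sums has second moment at most
\[
C\sum_i\E(|w_i|^2v_i)\le C\,\E\sum_i\delta q_i\le C .
\]
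For the remainders the triangle inequality suffices:
\[
\sum_i\|w_iZ_i^{\mathrm r}\|_2\le C\sum_i\eps\cdot\eta^2\cdot\delta\eps^{-2}\,(\E q_i)^{1/2}\le C\sum_i\delta(\E q_i)^{1/2}\le C .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}.}
Take coordinate $n+k$ in Lemma~\ref{lem:sum} and multiply by $\eps$. Each coordinate of $D_l$ has second moment at most $3/2$. Replacing clipped increments by true ones, and grid times by arbitrary times, causes errors that tend to zero with $\delta$. This proves \eqref{eq:track}.

To prove \eqref{eq:cut}, fix $j\le n$. The processes $L(Y^j)$ and $\wh L(Y^j)$ have the same integrands, so their quadratic terms in \eqref{eq:exp} coincide. Replacing the integrands by their cell averages changes each stochastic integral in $L^2$ by at most
\[
C\Big(\E\int_0^T\|Y_t-\overline Y_t\|^2\,\ud t\Big)^{1/2},
\]
where $\overline Y$ is the cell average of $Y$. This tends to zero with $\delta$, as does the effect of clipping. (Each integral is estimated in its own filtration.) For small $\delta$ we therefore have
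\[
\Big\|\log L_T(Y^j)-\log\wh L_T(Y^j)-\sum_{i<i_*}(\sigma_i)_j(x_i-\wh x_i)\Big\|_2\le C\theta .
\]
Define
\[
A_j=\log L_T(Y^j)+(D_0)_j-\tfrac12,\qquad
\wh A_j=\log\wh L_T(Y^j)+(D_{i_*})_j-\tfrac12(\Sigma_{i_*})_{jj}.
\]
Lemmas~\ref{lem:barrier} and~\ref{lem:sum} give
\begin{equation}\label{eq:A}
\frac1n\sum_{j\le n}\|A_j-\wh A_j\|_2^2\le\frac Cn+C\theta^2\le C\eps^2 .
\end{equation}
By \eqref{eq:exp} and Lemma~\ref{lem:gauss}, the $L^4$ norms of $e^{A_j}$ and $e^{\wh A_j}$ are at most $C$.

Write $\Xi=\Xi(\wh M)$ and normalize $\|\Xi\|_4=1$. Then
\begin{align*}
\E^{\PP}\big(r(Y)\,\Xi\big)&=\E\Big(\Xi\int r(y)L_T(y)\,\pi(\ud y)\Big)\\
&=\frac1n\sum_{j\le n}\E\big(\Xi\,r(Y^j)\,e^{A_j}\big)+O(\eps)\\
&=\frac1n\sum_{j\le n}\E\big(\Xi\,r(Y^j)\,e^{\wh A_j}\big)+O(\eps)\\
&=\frac1n\sum_{j\le n}\E\big(\Xi\,r(Y^j)\,\wh L_T(Y^j)\big)+O(\eps).
\end{align*}
The first equality holds because $Y$ is independent of $(U,M)$. The second is Lemma~\ref{lem:sample} with $\omega_j=r(Y^j)\exp((D_0)_j-\frac12)$. The third follows from \eqref{eq:A}, H\"older's inequality and $|e^x-e^y|\le(e^x+e^y)|x-y|$. The fourth holds because $D_{i_*}$ has law $N(0,\Sigma_{i_*})$ given $\cO_{i_*}$.

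By Lemma~\ref{lem:gauss}, $(Y^j,\wh M)$ and $(Y,\wh M)$ have the same law under $\Q$. So each expectation in the last line equals $\E^{\wh\PP}(r(Y)\,\Xi)$. This proves \eqref{eq:cut}.\qed

\section{Lower bounds and examples}\label{sec:lower}

\subsection{The tracking rate is optimal.}
If the output may depend on the whole input path, the coupling of \cite{KMT} achieves an error of order $\theta\log(1/\theta)$. The exponent $2/3$ is the price of not looking ahead, and this price is due even when there is no hidden process.

\begin{proposition}
Every conversion, in either direction, satisfies $\sup_{t\le T}\|M_t-\wh M_t\|_2\ge c\,\theta^{2/3}$.
\end{proposition}

\begin{proof}
Let $e$ be the supremum. We consider only the first components and omit the superscript. At grid times write $M_t-\wh M_t=J_t+K_t$, where $J_t$ is the conditional expectation of the left side given $\wh M|_{[0,t]}$. Then $\|J_t\|_2\le e$ and $\|K_t\|_2\le e$.

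By Definition~\ref{def:conv}, the increments of both $M$ and $\wh M$ after a grid time $t$ are independent of $\wh M|_{[0,t]}$. Hence $J$ is a martingale along the grid. Choose $s\in[\eps,2\eps]$ to be a multiple of the mesh. There are at least $c/\eps$ disjoint blocks of length $s$, and the increments of $J$ over them are orthogonal. So some block $[t,t+s]$ has $\|\Delta J\|_2\le Ce\sqrt\eps$, where $\Delta$ denotes the increment over this block. We have
\[
\Delta M+K_t=\Delta\wh M+\Delta J+K_{t+s}.
\]

Apply $g(x)=\sin(x/\sqrt{\lambda_1s})$ to both sides and take expectations. The variable $K_t$ is centred and independent of $\Delta M$, and $K_{t+s}$ is centred given $\Delta\wh M+\Delta J$. By Taylor's formula, removing either of them changes the expectation by at most $Ce^2/\eps$. Removing $\Delta J$ afterwards changes it by at most $Ce$. Thus
\[
|\E g(\Delta M)-\E g(\Delta\wh M)|\le Ce^2/\eps+Ce .
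\]
For the Brownian increment the expectation is zero. For the tick increment it equals
\[
\operatorname{Im}\exp\big(\zeta^{-2}(e^{\mathrm i\zeta}-1-\mathrm i\zeta)\big)=-\tfrac16\exp(-\tfrac12)\,\zeta\,(1+o(1)),\qquad\zeta=\theta/\sqrt{\lambda_1s}.
\]
Since $\zeta$ is of order $\eps$, we get $c\eps\le e^2/\eps+e$, which proves the claim.
\end{proof}

\subsection{A counterexample in total variation.}
Estimate \eqref{eq:cut} concerns products of a function of the scenario and a function of the observation. It does not extend to all bounded functions of the pair. The following example is in the spirit of \cite{BZ}.

\begin{proposition}
Let $T=\lambda_1=1$ and $\theta=d^{-1/2}$ with $d\in\mathbb N$. Let $\gamma^1$ equal independent fair signs $s_1,\dots,s_d$ on the $d$ consecutive intervals of length $1/d$, and let all other signals vanish. Let $\wh M$ be any function of the tick observation and of an independent seed. Then the total variation distance between the $\PP$-law of $(Y,\wh M)$ and the law of $(Y,M)$ in the diffusion market stays bounded away from zero as $d\to\infty$.
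\end{proposition}

\begin{proof}
Suppose the distance tends to zero along a subsequence. Let $x_i$ and $\wh x_i$ now denote the increments of $M^1$ and $\wh M^1$ over the $d$ intervals. In the diffusion market the increments are $s_i/d+N(0,1/d)$. Hence, under $\PP$, the sum $\sum_is_i\wh x_i$ converges in law to $N(1,1)$. For some $c_0>0$ we also have, in probability,
\[
\sum_i\wh x_i^{\,2}\to1,\qquad\max_i|\wh x_i|\to0,\qquad\sum_i\operatorname{dist}(\wh x_i,\theta\mathbb Z)^2\to2c_0 .
\]
On the other hand $x_i=\theta(n_i-1)$, where $n_i$ is conditionally Poisson with mean $1+\theta s_i$. So $x_i\in\theta\mathbb Z$ and $\sum_ix_i^2\to1$. Expanding $\sum_i(x_i-\wh x_i)^2$ gives $\sum_ix_i\wh x_i\le1-c_0+o_{\PP}(1)$.

Given the ticks and the seed, the signs are independent with means $\mu_i=\tanh(n_i\operatorname{artanh}\theta-\theta)$. Both $\sum_i(\mu_i-x_i)^2$ and $\max_i|\mu_i|$ tend to zero in probability. By the Berry--Esseen theorem, the conditional distribution function of $\sum_is_i\wh x_i$ is within $o_{\PP}(1)$ of that of $N(\sum_i\mu_i\wh x_i,1)$. Therefore $\limsup\PP(\sum_is_i\wh x_i>1)<\frac12$, a contradiction.
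\end{proof}

\subsection{Comparison with a trader who sees only the price.}
Take $m=2$, $z=(1,-1)$ and $\lambda=(1,1)$. Let $Y\in\{0,1\}$ be a fair coin, with $\gamma^1=Y$ and $\gamma^2=0$. Thus one regime has more upward ticks than the other. Put $f(\nu)=\nu$, $h(w)=w/2$, $\rho=0$, $w_0=1$ and $\numax=T=\frac12$, and let $u$ be the identity. Denote by $V^S$ the value in the diffusion market when strategies must be predictable for the filtration of $S$.

\begin{proposition}
In this example $V^S<V^0$, and $V^\theta=V^0+c_1\theta+O(\theta^2)$ for some $c_1>0$.
\end{proposition}

\begin{proof}
The inventory cannot be exhausted, and the observation does not depend on $\nu$. Let $p_t$ be the trader's conditional probability of $\{Y=1\}$, and put $k_t=e^{T-t}-1\in[0,1)$. Her forecast of $S_T$ is $S_t(1+k_tp_t)$. The expected revenue is therefore
\[
\tfrac12\E^{\PP}S_T+\E^{\PP}\int_0^TS_t\big(\tfrac12(1-k_tp_t)\nu_t-\nu_t^2\big)\,\ud t ,
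\]
and it is maximized by $\nu_t=(1-k_tp_{t-})/4$. Since $\E^{\PP}(S_t\mid Y)=e^{Yt}$ in both markets, each of the three values has the form
\begin{equation}\label{eq:ex}
V_*-\frac1{16}\int_0^Tk_t^2\,\E^{\PP}\big(S_tp_t(1-p_t)\big)\,\ud t
\end{equation}
with the same constant $V_*$. In the diffusion market the filter based on $M$ is a strictly increasing function of $M^1_t$. For $t>0$ this is not determined by the path of $M^1-M^2$. Jensen's inequality in \eqref{eq:ex} gives $V^S<V^0$.

For the expansion let $g(x)=e^x/(1+e^x)$. When $M$ is observed, the expectation in \eqref{eq:ex} equals $\frac12\E\big(S_t\,g(\log L_t(1))\big)$. Under $S_T\cdot\Q$ the process $\log L(1)$ is a L\'evy process. In the diffusion market it is $t/2+B_t$, with $B$ a standard Brownian motion. In the tick market its generator is
\[
\psi\mapsto\frac{1+\theta}{\theta^2}\big(\psi(\cdot+\log(1+\theta))-\psi\big)-\frac{\psi'}{\theta}
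=\frac{\psi'+\psi''}2+\frac\theta6(\psi'''-\psi')+O(\theta^2),
\]
uniformly over functions with four uniformly bounded derivatives. Both semigroups commute with differentiation, all derivatives of $g$ are bounded, and $g'''-g'=-6(g')^2$. Duhamel's formula now gives the expansion, with
\[
c_1=\frac1{32}\int_0^Tt\,k_t^2\,\E\big(g'(t/2+B_t)^2\big)\,\ud t>0 .\qedhere
\]
\end{proof}

The tick trader can count upward and downward moves separately, and this information survives in the limit although the limiting price does not reveal it.

\appendix

\section{The single step: proof of Lemma~\ref{lem:step}}\label{app}

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put $\Delta=F_0-F_1$. All constants in this appendix are absolute.

\medskip\noindent\emph{Step 1: the distribution functions.}
We have $F_0(x)=\E\Phi(x-I)$ and $F_1(x)=\E A(x,O)$, where $A(x,y)=\Phi\big((x-y)/(1+\kappa y)\big)$. Write $O_*(s)$ for a function that is bounded, together with its first two $x$-derivatives, by $C|s|e^{-2x^2/5}$. Using $x\Phi''+\Phi'=-\Phi'''$, we find
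\begin{align*}
\partial_y^2A(x,0)&=(1+\kappa x)^2\Phi''+2\kappa(1+\kappa x)\Phi'=\Phi''-2\kappa\Phi'''+O_*(\kappa^2),\\
\partial_y^3A(x,0)&=-\Phi'''+O_*(\kappa),
\end{align*}
and $\partial_y^4A(x,y)=O_*(1)$ uniformly for $|y|\le\eta$. Taylor's formula in $y$ gives
\begin{align*}
F_1&=\Phi+\tfrac12v\Phi''-\big(\kappa v+\tfrac16\E O^3\big)\Phi'''+O_*(\eta^2v),\\
F_0&=\Phi+\tfrac12v\Phi''-\tfrac16(\E I^3)\,\Phi'''+O_*(\eta^2v).
\end{align*}
By the choice of $\kappa$, and because $X$ and $X'$ are both centred,
\begin{equation}\label{eq:Delta}
\Delta=O_*(\eta^2v),\qquad\int_\R\Delta(x)\,\ud x=0 .
\end{equation}

\medskip\noindent\emph{Step 2: linearization.}
We claim that for $v\le v_0(\eta)$,
\begin{equation}\label{eq:lin}
\|X'-X-\Delta(\xi)/\varphi(\xi)\|_2\le\eta^4v,\qquad\|\xi'-\xi\|_2\le\eta^2 .
\end{equation}
We first bound $X'-X$ by an interpolation argument, as in \cite{Pe}. Let $F_s=(1-s)F_0+sF_1$ have density $p_s$ and quantile function $Q_s$. Then $\partial_sQ_s=\Delta(Q_s)/p_s(Q_s)$ and $p_s\ge sp_1$. Since $p_1(x)\ge c\,e^{-11x^2/20}$,
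\[
\|X'-X\|_3=\|Q_1-Q_0\|_{L^3(0,1)}\le\int_0^1s^{-2/3}\,\ud s\,\Big(\int_\R\frac{|\Delta|^3}{p_1^2}\Big)^{1/3}\le Cv .
\]
By \eqref{eq:Delta} we also have $\|\Delta(\xi)/\varphi(\xi)\|_3\le Cv$.

Now fix $\eta$ and take any sequence of laws of $I$ and $O$ with $v\to0$. Then $p_1\to\varphi$ uniformly. The map $\mathcal T=F_1^{-1}\circ F_0$ satisfies $F_1(\mathcal T(x))-F_1(x)=\Delta(x)$. Hence $\mathcal T(x)-x=\Delta(x)/\varphi(x)+o(v)$ locally uniformly in $x$. The functions $\Delta/(v\varphi)$ are uniformly Lipschitz on compact sets, and $X-\xi\to0$ in probability. So $v^{-1}\big(X'-X-\Delta(\xi)/\varphi(\xi)\big)$ tends to zero in probability. It is bounded in $L^3$, and therefore tends to zero in $L^2$. This gives the first part of \eqref{eq:lin}. The second follows from
\[
\xi'-\xi=(X'-X)+I-O-\kappa O\xi',
\]
whose right side has $L^2$ norm at most $C\sqrt v$.

By \eqref{eq:Delta} and \eqref{eq:lin}, both variables $Z$ of the lemma satisfy
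\begin{equation}\label{eq:Zw}
\|Z-v\,w(\xi)/\varphi(\xi)\|_2\le\eta^2v
\end{equation}
for some function $w=O_*(1)$ with $\int_\R w=0$. We take $w=\Delta/(\eta^2v)$ in the first case and $w(x)=x\varphi(x)$ in the second.

\medskip\noindent\emph{Step 3: the decomposition.}
Define
\[
(\mathcal Kg)(x)=\frac1v\,\E\Big(I^2\int_0^1g(x+sI)\,\ud s\Big).
\]
This operator is an average of translations by at most $\eta$; it averages over the zero-bias law of $I$ \cite{GR}. Since $I$ is centred, $\E(I\,g(x+I))=v\,(\mathcal Kg')(x)$.

Let $w_1(x)=\int_{-\infty}^xw$. As $\int_\R w=0$, we have $|w_1(x)|\le Ce^{-2x^2/5}$. Put $g=2w_1-\mathcal Kw_1$ and
\[
Z^{\mathrm b}=\frac{I\,g(\xi+I)}{\varphi(\xi)},\qquad
Z^{\mathrm f}=\E(Z^{\mathrm b}\mid\xi)-Z^{\mathrm b},\qquad
Z^{\mathrm r}=Z-\E(Z^{\mathrm b}\mid\xi).
\]
These sum to $Z$, and $\E(Z^{\mathrm f}\mid\xi)=0$. Moreover,
\[
\|Z^{\mathrm f}\|_2^2\le\|Z^{\mathrm b}\|_2^2=\E\Big(I^2\int_\R\frac{g(x+I)^2}{\varphi(x)}\,\ud x\Big)\le Cv .
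\]
For bounded measurable $\psi$ we have
\[
\E\big(Z^{\mathrm b}\psi(X)\big)=\E\Big(I\int_\R g(x+I)\psi(x+I)\,\ud x\Big)=\E I\int_\R g\psi=0 ,
\]
so $\E(Z^{\mathrm b}\mid X)=0$. Finally,
\[
\varphi(\xi)\,\E(Z^{\mathrm b}\mid\xi)=v\,(\mathcal Kg')(\xi)=v\,w(\xi)-v\,\big((1-\mathcal K)^2w\big)(\xi),
\]
and $|(1-\mathcal K)^2w(x)|\le\eta^2\sup_{|y-x|\le2\eta}|w''(y)|$. Together with \eqref{eq:Zw} this gives $\|Z^{\mathrm r}\|_2\le C\eta^2v$.\qed

\end{document}
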